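\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\T}{\mathsf{T}}

\title{Optimal Higher Order Langevin Algorithms:\\
Order, Dimension and the Value of Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a power of $\log n$, the smallest strong error with which the Langevin diffusion in $\R^d$, $d\ge2$, can be approximated from $n$ evaluations of its potential and of the first $p$ derivatives of the potential. The potential is strongly convex and has H\"older smoothness $s\ge2$. The answer is a single product formula, valid for all $n$, $d$, $s$ and $p$. The upper bound is uniform in time. The lower bound holds at one fixed time, for all adaptive randomized algorithms that know the entire Brownian path. The optimal order is $s/2$, but neither smoothness nor derivatives improve on the first order error $\sqrt d/n$ until $n$ exceeds $d$. Hessians are no more useful than gradients, whereas third and higher derivatives save explicit powers of the dimension. In particular, we find the optimal dimension dependence of a Langevin scheme of any given half-integer strong order.
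\end{abstract}

\section{Introduction}

A standard way to sample from a distribution $\pi$ on $\R^d$ with density proportional to $e^{-U}$ is to simulate the Langevin SDE
\begin{equation}\label{sde}
dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dw_t ,
\end{equation}
where $w$ is a $d$-dimensional Brownian motion. Unless stated otherwise, $x_0=0$. The Euler scheme for \eqref{sde} uses one gradient per step. Sabanis and Zhang \cite{SZ} proposed to use more. Their higher order Langevin algorithm (HOLA) also evaluates second and third derivatives, and has order $1+\beta/2$ when $U$ is strongly convex and its third derivative is locally $\beta$-H\"older. Their Wasserstein bounds come from an estimate of the strong error, that is, of the distance between the scheme and the solution driven by the same Brownian motion.

The higher order comes with a large dimension factor. With step size $\gamma$ and globally Lipschitz derivatives, the strong error bound in \cite{SZ} is $O(d^2\gamma^{3/2})$, against $O(d^{1/2}\gamma^{3/2})$ for Gaussian targets. This raises three questions. What order does a given smoothness allow? What power of the dimension must be paid for it? Which derivatives are worth evaluating?

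This article answers the three questions together. Write the smoothness of $U$ as $s=q+\beta\ge2$, with $q$ an integer and $\beta\in(0,1]$. Suppose that one evaluation returns all derivatives of $U$ up to order $p\ge1$, and set $\bar p=\max\{p,2\}$. We prove that the best possible strong error with $n$ evaluations per unit time is, up to a power of $\log n$,
\begin{equation}\label{rate}
\rho(n)=\frac{\sqrt d}{n}\prod_{k=2}^{q}
\min\Big\{1,\frac{d^{\,1+(k-\bar p)_+}}{n}\Big\}^{\beta_k/2},
\qquad \beta_k=1\ \ (k<q),\quad \beta_q=\beta .
\end{equation}
Each further derivative of smoothness thus adds half an order, but only after $n$ has passed a threshold. The threshold is $d$ for $k\le\bar p$, and it is multiplied by $d$ for each derivative beyond $\bar p$.

Section \ref{main} states the assumptions and results, and Section \ref{related} compares them with the literature. The upper bound is proved in Section \ref{upper} and the lower bound in Section \ref{lower}. Four auxiliary lemmas are proved in the appendices.

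We end this section with some notation. The Euclidean norm of a vector and the spectral norm of a matrix are denoted by $|\cdot|$, and the Frobenius norm by $|\cdot|_\F$. For a real $k$-linear form $A$, $|A|$ is the supremum of $A[v_1,\dots,v_k]$ over unit vectors. If $G$ is a tensor of order $k-1$, then $A[\cdot,G]$ is the vector obtained by contracting $A$ with $G$. The closed ball with centre $y$ and radius $r$ is $\mathrm B(y,r)$, and $\|X\|_r=(\E|X|^r)^{1/r}$.

\section{Main results}\label{main}

Fix $0<m<L$. Let $\mathcal U_s$ be the class of smooth functions $U:\R^d\to\R$ that satisfy the following conditions.
\begin{enumerate}[label=\textbf{H\arabic*}]
\item $|\nabla U(0)|\le\sqrt d$, and $m\mathbf I_d\preceq\nabla^2U(x)\preceq L\mathbf I_d$ for all $x$.
\item For all $x,y$, $|\nabla^kU(x)|\le L$ when $3\le k\le q$, and
$|\nabla^qU(x)-\nabla^qU(y)|\le L|x-y|^\beta$.
\end{enumerate}
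No bound is imposed on derivatives beyond order $s$. They are assumed to exist only so that $p$ may be arbitrary.

\begin{definition}
A $p$-th order algorithm knows the whole path $w$ and an independent random seed. It chooses points $y_1,y_2,\dots$ one at a time, each as a measurable function of $w$, the seed and the earlier answers. The answer to the query $y_i$ is $(U,\nabla U,\dots,\nabla^pU)(y_i)$. The output is a measurable function of $w$, the seed and all answers.
\end{definition}

This includes It\^o--Taylor schemes with exact iterated integrals, their tamed versions, explicit stochastic Runge--Kutta and multistep methods, randomized midpoint methods and adaptive step sizes.

\begin{remark}
The constants $c,C>0$ may change from line to line and depend only on $s,p,m,L$. We write $A\asymp B$ if $cB\le A\le CB$. We often use that $\rho(1)=\sqrt d$ and
\begin{equation}\label{regular}
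\rho(n)\le\rho(n')\le(n/n')^{s/2}\rho(n),\qquad 1\le n'\le n .
\end{equation}
\end{remark}

\begin{theorem}\label{thmupper}
For all $n,d\ge1$ there is a $p$-th order algorithm which makes at most $n$ queries per unit of time and whose output satisfies, for all $U\in\mathcal U_s$,
\[
\sup_{t\ge0}\|x_t-\hat x_t\|_2\le C\rho(n).
\]
Consequently $W_2(\mathrm{Law}(\hat x_t),\pi)\le C(\sqrt d\,e^{-mt}+\rho(n))$.
\end{theorem}

\begin{theorem}\label{thmlower}
Let $n\ge1$ and $d\ge2$. For every $p$-th order algorithm with at most $n$ queries and output $\hat x\in\R^d$, there is $U\in\mathcal U_s$ such that
\[
\|x_1-\hat x\|_2\ge\frac{c\,\rho(n)}{(\log(n+2))^{C}} .
\]
\end{theorem}

The gap between the two theorems does not depend on $d$. They determine the dimension dependence that goes with each order.

\begin{corollary}\label{cor}
Let $j\ge2$ be an integer and $s\ge j$. There are $p$-th order algorithms with strong error $O(d^{a}n^{-j/2})$ on $\mathcal U_s$, uniformly in $n$ and $d$, if and only if
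\[
a\ge\frac{j-1}{2}+\frac12\sum_{k=2}^{j-1}(k-\bar p)_+ .
\]
\end{corollary}
\begin{proof}
Call the right-hand side $a_0$. By \eqref{rate}, $\rho(n)\le d^{a_0}n^{-j/2}$, with equality at $n=d^{1+(j-1-\bar p)_+}$. Apply Theorem \ref{thmupper}, and Theorem \ref{thmlower} with this $n$ and $d\to\infty$.
\end{proof}

\begin{remark}
For $s=4$ the optimal errors are as follows.
\[
\begin{array}{l|ccc}
 & n\le d & d\le n\le d^2 & n\ge d^2\\ \hline
\text{gradients, or gradients and Hessians} & d^{1/2}n^{-1} & d\,n^{-3/2} & d^{2}n^{-2}\\
\text{third or higher derivatives} & d^{1/2}n^{-1} & d^{3/2}n^{-2} & d^{3/2}n^{-2}
\end{array}
\]
For general $s$ and $\bar p\ge q$, the number of queries needed for strong error $\varepsilon$ is, up to logarithms,
$\min\{d^{1/2}\varepsilon^{-1},\,d^{1-1/s}\varepsilon^{-2/s}\}$.
Higher order methods therefore start to pay off at the accuracy $\varepsilon=d^{-1/2}$.
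\end{remark}

\section{Related work and discussion}\label{related}

{\bf Higher order schemes.} The order $1.5$ It\^o--Taylor scheme \cite{KP} underlies HOLA \cite{SZ} and its non-convex extension \cite{NZ}. Li, Wu, Mackey and Erdogdu \cite{LWME} reach the same order with gradients only, with complexity $\tilde O(d\varepsilon^{-2/3})$, which corresponds to an error $d^{3/2}\gamma^{3/2}$. Yang and Wang \cite{YW} study such Runge--Kutta methods beyond log-concavity. At first order, bounds $O(\sqrt d\,\gamma)$ are known for the Euler scheme under an additional condition \cite{LZT} and for the randomized midpoint method \cite{SL,YKD}.

For the smoothness $s=3+\beta$ of \cite{SZ}, the optimal order is $(3+\beta)/2$, half an order above the strong order proved there. Up to the normalization of the starting point, the class in Theorem 3 of \cite{SZ} lies between classes of the form $\mathcal U_4$ and $\mathcal U_3$. By Corollary \ref{cor}, the best mean square bound of order $\gamma^3$ on that class is $d^2\gamma^3$. So the factor $d^4$ of \cite{SZ} can be lowered to $d^2$ by a different algorithm, and no algorithm attains the Gaussian factor $d$.

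\smallskip\noindent
{\bf Lower bounds.} Classical lower bounds for strong approximation, from \cite{CC} to \cite{EMY}, give the algorithm the coefficients and restrict its knowledge of the Brownian motion. In sampling it is the potential that is expensive. The closest earlier work is that of Cao, Lu and Wang \cite{CLW}. They prove that $\sqrt d\,n^{-3/2}$ is the optimal strong error for the underdamped Langevin equation, with a Lipschitz gradient and gradient queries. This is the analogue of the case $s=2$, $p=1$. We know of no earlier lower bound for Langevin dynamics that is sharp in $n$ and $d$ under higher smoothness or with higher derivatives.

\smallskip\noindent
{\bf Simulation and sampling.} Theorem \ref{thmlower} concerns the strong error. It is not a lower bound for sampling, which is known to be easier. Cancellations in law improve the dimension dependence of midpoint schemes \cite{CCLZ}, high-accuracy samplers need only $\tilde O(d^{1/5})$ gradients \cite{CCLZ2}, and at fixed accuracy the query complexity is subpolynomial \cite{OAI}, though not polylogarithmic \cite{ZS}, in $d$. Theorem \ref{thmlower} shows that such results cannot come from a strong error estimate for \eqref{sde} on $\mathcal U_s$, whatever the order of the scheme. Such an estimate requires $\min\{\sqrt d/\varepsilon,d\}$ queries per unit time, up to logarithms.

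\smallskip\noindent
{\bf Techniques.} The algorithm combines Picard iteration with Monte Carlo quadrature of an interpolation remainder. The latter idea is due to Bakhvalov \cite{Bak}; see \cite{HM,KW} for differential equations. We use Abel--Goncharov interpolation \cite{Davis}, which allows expensive derivatives to be refreshed rarely, as with the lazy Hessians of \cite{DCJ}.

The lower bound uses a Gaussian prior, as is common in information-based complexity \cite{TWW}. The difficulty is that the query points depend on the Brownian path and may cluster arbitrarily, so as to imitate higher derivatives. We handle this with two estimates, Proposition \ref{width} and Lemma \ref{diff}. Counting sign patterns to bound nonlinear approximation goes back to Warren \cite{Warren}. Lemma \ref{diff} is in the spirit of the quantitative Sard theory of \cite{YC}, and the contraction of random tensors one index at a time appears in \cite{BCMV}.

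\smallskip\noindent
{\bf Scope.} Only queries are counted. Exact arithmetic and functionals of $w$ are free, which strengthens Theorem \ref{thmlower} but means that Theorem \ref{thmupper} is not a bound on running time. The dependence on $m$ and $L$ is not tracked. The lower bound applies to every larger class, including non-convex and superlinear ones, while the upper bound is proved for Lipschitz gradients.

\section{Upper bound}\label{upper}

In this section and the next we put $\alpha=(m+L)/2$ and write
\[
U(x)=\tfrac{\alpha}{2}|x|^2+V(x).
\]
Queries to $U$ and to $V$ are equivalent. Let $\|V\|$ be the maximum of $d^{-1/2}|\nabla V(0)|$, of $\sup|\nabla^kV|$ for $2\le k\le\max\{q,2\}$, and of the $\beta$-H\"older constant of $\nabla^qV$. If $U\in\mathcal U_s$, then $\|V\|\le1+L$. Conversely, if $V$ is smooth and $\|V\|\le\min\{1,(L-m)/2\}$, then $U\in\mathcal U_s$. The solution of \eqref{sde} for $V=0$ and $x_0=0$ is the Ornstein--Uhlenbeck process
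\[
o_t=\sqrt2\int_0^te^{-\alpha(t-t')}\,dw_{t'} .
\]
We call a random variable \emph{moderate} if, for each $r$, its $L^r$ norm is at most $C_r\sqrt d$.

\subsection{Quadrature along a known path}

\begin{lemma}\label{remainder}
Let $r_j\le\dots\le r_k$, and let $F$ be smooth. Suppose that, for $j\le i<k$, $\nabla^iF$ vanishes at some point of $\mathrm B(y,r_i)$. Then
\[
\sup_{\mathrm B(y,r_j)}|\nabla^jF|\le2^{k-j}r_j\cdots r_{k-1}\sup_{\mathrm B(y,r_k)}|\nabla^kF| .
\]
\end{lemma}
\begin{proof}
The mean value inequality gives
$\sup_{\mathrm B(y,r_i)}|\nabla^iF|\le2r_i\sup_{\mathrm B(y,r_{i+1})}|\nabla^{i+1}F|$ for each $i$.
\end{proof}

\begin{lemma}\label{quadrature}
Let $(y_t)_{t\in[0,1]}$ be a random path, known to the algorithm, such that $y-\sqrt2w$ has a moderate Lipschitz constant. With $Cn$ queries one can compute $(\hat I_t)_{t\in[0,1]}$ such that
\[
\sup_{t\le1}\Big\|\hat I_t-\int_0^t\nabla V(y_{t'})\,dt'\Big\|_2\le C\|V\|\rho(n).
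\]
\end{lemma}
\begin{proof}
Put $u_k=d^{(k-\bar p)_+}$ and $\ell_k=(du_k/n)^{1/2}$. If $q\ge2$ and $\ell_q>1$, replace $(q,\beta)$ by $(q-1,1)$. This leaves $\rho(n)$ unchanged and does not increase $\|V\|$. After repeating it we may assume that $\ell_k\le1$ for $2\le k\le q$, so that
\[
\rho(n)=n^{-1/2}\ell_1\cdots\ell_{q-1}\ell_q^{\beta}.
\]

\emph{The interpolant.} Divide $[0,1]$ into $n$ equal steps. For $1\le k\le q$, group these into level-$k$ blocks of $u_k$ consecutive steps, the last block being possibly shorter. The partitions are nested, and there are at most $2n/u_k$ blocks of level $k$. Let $z_k=z_k(t)$ be the value of $y$ at the start of the level-$k$ block containing $t$, and let
\[
r_k=r_k(t)=\sup\{|y_{t'}-y_t|:|t'-t|\le u_k/n\}.
\]
Then $z_k\in\mathrm B(y_t,r_k)$, and $\|r_k\|_r\le C_r\ell_k$ for every $r$.

Given symmetric tensors $A_1,\dots,A_q$ of orders $1,\dots,q$, there is a polynomial $\Pi$ of degree at most $q$, unique up to a constant, with $\nabla^k\Pi(z_k)=A_k$ for all $k$. Indeed, its homogeneous parts are determined in turn, starting from degree $q$. Each coordinate of $\nabla\Pi$ solves the same linear interpolation problem. Hence
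\[
\nabla\Pi(y_t)=\sum_{k=1}^qA_k[\cdot,G_k(t)],
\]
where $G_k(t)$ is a tensor of order $k-1$ that depends only on the path $y$. If only $A_k$ is nonzero, then $\nabla^k\Pi\equiv A_k$, and Lemma \ref{remainder} gives
\begin{equation}\label{basis}
|A_k[\cdot,G_k(t)]|\le C|A_k|\,r_1\cdots r_{k-1}.
\end{equation}
From now on $A_k=\nabla^kV(z_k)$, which is constant on level-$k$ blocks, and $b(t)=\nabla\Pi(y_t)$. Lemma \ref{remainder} applied to $V-\Pi$ gives
\begin{equation}\label{interp}
|\nabla V(y_t)-b(t)|\le C\|V\|\,r_1\cdots r_{q-1}r_q^\beta .
\end{equation}

\emph{The estimator.} Let $\tau_j$ be uniform on the $j$-th step, independently of everything else. Define
\[
\nu_t=\mathrm{Leb}|_{[0,t]}-\frac1n\sum_{j\le nt}\delta_{\tau_j},
\qquad
\hat I_t=\frac1n\sum_{j\le nt}\nabla V(y_{\tau_j})+\int b\,d\nu_t .
\]
If $F$ is independent of the $\tau_j$, then, given $F$, the contributions of the complete steps to $\int F\,d\nu_t$ are independent and centred. Using the Cauchy--Schwarz inequality on the incomplete step, we get
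\begin{equation}\label{mc}
\E\Big|\int F\,d\nu_t\Big|^2\le\frac1n\int_0^t\E|F(t')|^2\,dt' .
\end{equation}
The error of $\hat I_t$ is $\int(\nabla V(y)-b)\,d\nu_t$. The required bound follows from \eqref{interp}, \eqref{mc} and H\"older's inequality.

\emph{The cost for $p\ge2$.} A mixed directional derivative of $\nabla^pV$, of total order at most $q$, is approximated by a finite difference that uses at most $2^q$ queries. For unit directions and increment $\eta\le1$, the error is at most $C\|V\|\eta^\beta$. The algorithm can choose $\eta$ so small that these errors contribute less than $\|V\|\rho(n)$, and we ignore them. Thus $A_k$ costs $Cu_k$ queries, and each level costs $Cn$.

\emph{The cost for $p=1$.} For $k\ge2$ the whole tensor $A_k$ is now too expensive. However, a completed level-$k$ block $J$ enters $\hat I_t$ only through $A_k[\cdot,\int_JG_k\,d\nu_1]$. A tensor of order $k-1$ is a sum of $d^{k-2}=u_k$ products of vectors. So this contraction is a sum of $u_k$ mixed directional derivatives of $\nabla V$, and costs $Cu_k$ queries.

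In the one level-$k$ block that contains $t$, we replace $A_k$ by $\tilde A_k=\nabla^k\tilde\Pi(z_k)$, for $2\le k\le q$. Here $\tilde\Pi$ has degree at most $q-1$ and satisfies
\[
\nabla^i\tilde\Pi(z_{i+1})=\nabla^iV(z_{i+1}),\qquad 2\le i\le q-1 .
\]
These data cost $Cd^{i-1}=Cu_{i+1}$ queries per block of level $i+1$, hence $Cn$ in all. Lemma \ref{remainder} gives $|A_k-\tilde A_k|\le C\|V\|r_{k+1}\cdots r_q$. The block has length at most $u_k/n\le\ell_k^2$. By \eqref{basis} and \eqref{mc}, the replacement adds an error of at most
$C\|V\|n^{-1/2}\ell_1\cdots\ell_q\le C\|V\|\rho(n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thmupper}}

\begin{prop}\label{window}
Let the initial point $x_0$ be moderate and known to the algorithm. There is an algorithm with $Cn$ queries such that, whenever $\|V\|\le1+L$,
\[
\sup_{t\le1}\|x_t-\hat x_t\|_2\le C\|V\|\rho(n).
\]
\end{prop}
\begin{proof}
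Let $B=C(\sqrt d+|x_0|+\sup_{t\le1}|w_t|)$, and let $\mathcal K$ be the set of paths $y$ such that $y_0=x_0$ and $y-\sqrt2w$ is $B$-Lipschitz. By Gronwall's lemma, $x\in\mathcal K$ if $C$ is large. The set $\mathcal K$ is closed and convex in $\mathcal L=L^2([0,1],e^{-2\lambda t}dt)$, where $\lambda=2(1+2L)$. By Young's convolution inequality, the map
\[
\Psi(y)_t=x_0+\sqrt2w_t-\alpha\int_0^ty_{t'}\,dt'-\int_0^t\nabla V(y_{t'})\,dt'
\]
is $\frac12$-Lipschitz on $\mathcal L$. Its fixed point is $x$.

Let $b_0=(3/2)^{2/s}$, $J=\lceil\log_{b_0}n\rceil$ and $n_j=\lceil nb_0^{j-J}\rceil$. Let $y^0\in\mathcal K$ be the solution from $x_0$ for $V=0$. To obtain $y^j$, approximate $\Psi(y^{j-1})$ by Lemma \ref{quadrature} with parameter $n_j$, and project the result onto $\mathcal K$ in $\mathcal L$.

Let $e_j$ be the root mean square of $\|y^j-x\|_{\mathcal L}$. The projection does not increase the distance to $x$. By Gronwall's lemma and \eqref{regular},
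\[
e_0\le C\|V\|\sqrt d\le C\|V\|(3/2)^J\rho(n),
\qquad
e_j\le\tfrac12e_{j-1}+C\|V\|(3/2)^{J-j}\rho(n).
\]
Hence $e_J\le C\|V\|\rho(n)$. The output is the approximation of $\Psi(y^J)$ given by Lemma \ref{quadrature} with parameter $n$. Its error at each time is at most $Ce_J+C\|V\|\rho(n)$. The number of queries is at most $C(n+\sum_jn_j)\le Cn$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thmupper}.}
By strong convexity, $\frac{d}{dt}|x_t-o_t|\le-m|x_t-o_t|+|\nabla V(o_t)|$. Therefore
\[
|x_t|\le R_t:=|o_t|+\int_0^te^{-m(t-t')}(\sqrt d+L|o_{t'}|)\,dt' .
\]
The variable $R_t$ is known to the algorithm and is moderate uniformly in $t$. Put $X_0=0$. On $[j,j+1]$, apply Proposition \ref{window} with initial point $X_j$, and let $X_{j+1}$ be the projection of the final value onto $\mathrm B(0,R_{j+1})$. Exact solutions contract at rate $m$, so
\[
\|X_{j+1}-x_{j+1}\|_2\le e^{-m}\|X_j-x_j\|_2+C\rho(n).
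\]
This gives the bound at integer times, and then at all times.

To use at most $n$ queries rather than $Cn$, replace $n$ by $\lfloor n/C\rfloor$ and use \eqref{regular}. If $n<C$, the output $0$ is accurate enough. The Wasserstein bound follows by comparison with a stationary solution. \qed

\section{Lower bound}\label{lower}

A gradient query is contained in a second order query, and $\rho$ is the same for $p=1$ and $p=2$. We therefore assume $p=\bar p\ge2$.

Until the last step of the proof, $N$ is a sufficiently large integer and $2\le d\le N$. We write $A\lesssim B$ if $A\le(\log N)^CB$. A quantity is \emph{polynomial} if it is at most $N^C$, and \emph{negligible} if it is at most $e^{-c(\log N)^2}$. The letters $\kappa,\kappa_1,\dots$ denote numbers of the form $(\log N)^{-C}$. Set
\[
\mu=\min\{N/d,\ d^{(q-p)_+}\}\ge1,\qquad \ell=(d\mu/N)^{1/2}\le1,
\]
\[
\sigma(u)^2=\prod_{i\ge0}\min\{1,ud^i/\mu\},\qquad
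\varepsilon_*=(d/N)^{1/2}\mu^{-(p-1)/2}\sigma(1).
\]
The hard potential will have correlation length $\ell$. The solution travels this distance in time about $\mu/N$.

If $q\le p$, then $\mu=\sigma(1)=1$. If $q>p$, then
$\sigma(1)^2=\mu^{-(q-p)}\prod_{i=0}^{q-p-1}\min\{N/d,d^i\}$. In both cases
\begin{equation}\label{identity}
\frac{\ell^{s-1}\varepsilon_*}{\sqrt d}
=N^{-1/2}\Big(\frac dN\Big)^{\frac{s-1}2}\prod_{k=2}^q\min\Big\{\frac Nd,\ d^{(k-p)_+}\Big\}^{\beta_k/2}
=\rho(N).
\end{equation}

\subsection{A random potential}

Let $M=N^{p+2q+5}$. Given $f_1,\dots,f_M\in\R^d$, define
\[
\Phi(y)=M^{-1/2}\big(\cos(f_j\cdot y),\ \sin(f_j\cdot y)\big)_{j\le M}\in\R^{2M}.
\]
We regard $\nabla^k\Phi(y)$ as a matrix from $(\R^d)^{\otimes k}$ to $\R^{2M}$. Let $g$ be a standard Gaussian vector in $\R^{2M}$, independent of $w$ and the seed, and let $Z(y)=g\cdot\Phi(y)$.

\begin{lemma}\label{freq}
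There are $f_1,\dots,f_M\in N^{-1}\mathbb Z^d$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $|f_j|\le\sqrt d\log N$ for all $j$, and $|f_j\cdot f_{j'}|\lesssim\sqrt d$ for $j\ne j'$. At least $cM$ indices satisfy $d/2\le|f_j|^2\le2d$.
\item $M^{-1}\sum_j(f_j\cdot v)^{2k}\le C$ for unit vectors $v$ and $k\le q+2$.
\item $M^{-2}\sum_{j,j',\pm}\exp(-\lambda|f_j\pm f_{j'}|^2/d)\lesssim(1+\lambda)^{-1}$ for $0\le\lambda\le CN$.
\item The complement of the event
$\mathcal A=\{\sup_y|\nabla^kZ(y)|\le\sqrt d\log N\text{ for }1\le k\le q+1\}$
has negligible probability.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{appfreq}. \end{proof}

Fix these frequencies. For points $y_1,\dots,y_n$, consider the orthogonal projection onto the orthogonal complement of all columns of $\nabla^k\Phi(y_i)$, $0\le k\le p$, $i\le n$. Let $\mathcal P_n$ be the set of these projections. Each has corank at most $2nd^p$, and is the covariance of $g$ given the corresponding $n$ queries to $Z$.

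\begin{lemma}\label{net}
Let $n\le N$ and let $1/\eta$ be polynomial. Then $\mathcal P_n$ contains an $\eta$-net, in spectral norm, with at most $\exp(Cnd\log N)$ elements.
\end{lemma}
\begin{proof} See Appendix \ref{appnet}. \end{proof}

For a path $y$ define
\[
\Lambda(y)=\int_0^1e^{-\alpha(1-t)}\nabla\Phi(y_t)\,dt,
\qquad
\mathcal R_n(y)=\inf_{P\in\mathcal P_n}|P\Lambda(y)|_\F ,
\]
and put $O=o/\ell$. The main step of the proof is the following bound. It says that even the best $n$ points, chosen with knowledge of the path, leave the integral of $\nabla Z$ along the path uncertain.

\begin{prop}\label{key}
There is $\kappa$ such that $\P(\mathcal R_n(O)\ge\kappa\varepsilon_*)\ge\kappa$ for all $n\le\kappa N$.
\end{prop}

Two devices will be used in its proof.

\emph{Local perturbations.} Let $\varphi_i$ be Lipschitz functions with values in $[0,1]$, whose supports are compact in $(0,\infty)$ and have disjoint interiors. The functions $\varphi_i'+\alpha\varphi_i$ are orthogonal in $L^2$. Their normalized Wiener integrals $\xi_i$ are independent standard Gaussian vectors in $\R^d$, and
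\begin{equation}\label{decomp}
O=O^\perp+\sum_i\delta_i\varphi_i\xi_i,
\qquad
\delta_i=\frac{\sqrt2}{\ell\,\|\varphi_i'+\alpha\varphi_i\|_{L^2}},
\end{equation}
with $O^\perp$ independent of $(\xi_i)$. We shall always have $\delta_i\le Cd^{-1/2}$.

\emph{Polynomial approximation.} Call $\xi\in\R^d$ \emph{regular} if $|\xi|\le\sqrt d\log N$ and $|f_j\cdot\xi|\le\sqrt d(\log N)^2$ for all $j$. The regular vectors form a symmetric convex set whose complement has negligible Gaussian measure. Let $K=\lceil(\log N)^3\rceil$. With $O^\perp$ fixed, replace each sine and cosine in $\nabla^k\Phi(O_t)$ by its Taylor polynomial of degree $K$ in the variable $\delta_i\varphi_i(t)f_j\cdot\xi_i$. The result is a polynomial of degree at most $K$ in $(\xi_i)$. If each $\xi_i$ is a sum of at most two regular vectors, this variable is at most $C(\log N)^2$ in absolute value. By Taylor's theorem, the replacement then changes the function, and its derivatives of order at most $p$, by a negligible amount.

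\subsection{Determinant bounds along the path}

For a matrix $T$, let $\Hs(T)=\log\det(\mathbf I+T^\T T)$. Up to logarithms, this counts the singular values of $T$ that are not small.

\begin{lemma}\label{logdet}
\begin{enumerate}[label=(\roman*)]
\item Let $T=[T_1,\dots,T_J]$, and let $P_i$ be the projection onto the orthogonal complement of the columns of $T_1,\dots,T_{i-1}$. Then
$\sum_i\Hs(P_iT_i)\le\Hs(T)\le\sum_i\Hs(T_i)$.
\item Multiplying $T$ on either side by a contraction does not increase $\Hs(T)$. If $P$ is an orthogonal projection of corank $R$, then $\Hs(PT)\ge\Hs(T)-R\log(1+|T|^2)$.
\item If $0\le a\le1$, then $\Hs(aT)\ge a^2\Hs(T)$. If $\sum_ia_i^2\le1$, then $\Hs(\sum_ia_iT_i)\le\sum_i\Hs(T_i)$.
\item Let $T$ be defined on $E\otimes\R^d$, let $v$ be uniform on the unit sphere of $\R^d$, and let $T[v]=T(\cdot\otimes v)$. Then $\E\Hs(T[v])\ge\Hs(T)/d$.
\end{enumerate}
\end{lemma}
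\begin{proof} See Appendix \ref{applogdet}. \end{proof}

Let $\tau=1/(4N)$. For $1\le i\le N$, \emph{slot} $i$ is the interval $[\frac12+(2i-1)\tau,\frac12+2i\tau]$. Let $\psi_i$ be the tent function of height one supported on it, and define
\[
T_k(i)=N\int e^{-\alpha(1-t)}\psi_i(t)^{p-1}\nabla^k\Phi(O_t)\,dt .
\]
The weight in this integral has total mass $\asymp1$. For $I\subset\{1,\dots,N\}$, let $T_k(I)$ be the matrix with column blocks $T_k(i)$, $i\in I$. All these matrices have polynomial norm, and $1/\sigma(u)$ is polynomial for $u\ge1$.

\begin{prop}\label{width}
Let $j\ge0$, $k\ge p$ and $k+j\le p+2q$. Let $I\subset\{1,\dots,N\}$ be an arithmetic progression of step $u$, where $\mu\le ud^{j/2}$. Then
\[
\E\,\Hs\big(T_k(I)/\sigma(u)\big)\gtrsim|I|\,d^k .
\]
\end{prop}
\begin{proof}
We argue by induction on $j$.

\emph{Step 1: the case $u\ge\mu$.} This includes $j=0$, and here $\sigma(u)=1$. For $t,t'\in[0,1]$,
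\[
\E\cos\big(f\cdot(O_t-O_{t'})\big)=e^{-\lambda|f|^2/d},
\qquad \lambda=\lambda(t,t')\asymp N|t-t'|/\mu .
\]
Moreover,
\[
\Gamma(t,t'):=\nabla^k\Phi(O_t)^\T\nabla^k\Phi(O_{t'})
=\frac1M\sum_{l}\cos\big(f_l\cdot(O_t-O_{t'})\big)\,f_l^{\otimes k}(f_l^{\otimes k})^\T .
\]
Within one slot $\lambda\le C$, so $\E\operatorname{tr}\Gamma(t,t')\ge cd^k$ by Lemma \ref{freq}(a). For all $t,t'$, Lemma \ref{freq}(a) and (c) give
\[
\E|\Gamma(t,t')|_\F^2=\frac1{2M^2}\sum_{l,l',\pm}(f_l\cdot f_{l'})^{2k}e^{-\lambda|f_l\pm f_{l'}|^2/d}
\lesssim\frac{d^k}{1+\lambda}+\frac{d^{2k}}M\lesssim\frac{d^k}{1+\lambda}.
\]
If $t$ and $t'$ lie in slots that are $b$ places apart in $I$, then $\lambda\ge cb$. Writing $T=T_k(I)$ and using Jensen's inequality, we obtain
\[
\E|T|_\F^2\ge c|I|d^k,
\qquad
\E|T^\T T|_\F^2\lesssim|I|d^k\sum_{b=0}^N\frac1{1+b}\lesssim|I|d^k .
\]
For $0\le a\le1$ we have $\Hs(T)\ge a|T|_\F^2-\frac{a^2}2|T^\T T|_\F^2$. A suitable $a\gtrsim1$ proves the claim.

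\emph{Step 2: derivatives of order $k+1$ survive a projection.} Now let $j\ge1$ and $u<\mu$. Let $\kappa_0$ be the factor in the induction hypothesis for $(j-1,k+1)$, and put
\[
d'=\lfloor\kappa_0d/(\log N)^2\rfloor .
\]
If $d'<\sqrt d$, then $d\lesssim1$, and so $\mu/u\lesssim1$. In this case Step 1, applied to a subprogression of step $u\lceil\mu/u\rceil$, proves the claim, because $\sigma(u)\le1$.

Assume then that $d'\ge\sqrt d$. Split $I$ into $d'$ progressions of step $ud'$, some possibly empty. The induction hypothesis applies to each, since $\mu\le ud'd^{(j-1)/2}$. Let $P$ be the projection onto the orthogonal complement of the columns of $T_k(I)$. Its corank is at most $|I|d^k$. Applying Lemma \ref{logdet}(i) and (ii) to each subprogression gives
\[
\sum_{i\in I}\E\Hs\Big(\frac{PT_{k+1}(i)}{\sigma(ud')}\Big)
\ge\kappa_0|I|d^{k+1}-Cd'|I|d^k\log N\ge\frac{\kappa_0}2|I|d^{k+1}.
\]
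At most $j$ factors of $\sigma(ud')^2$ differ from one, so $\sigma(ud')\gtrsim\sigma(ud)$. Let $P_i$ be the projection onto the orthogonal complement of the columns of $T_k(i')$, for $i'\in I$, $i'<i$. Since $P=PP_i$, Lemma \ref{logdet}(ii) and (iii) give
\begin{equation}\label{survive}
\sum_{i\in I}\E\Hs\big(P_iT_{k+1}(i)/\sigma(ud)\big)\gtrsim|I|d^{k+1}.
\end{equation}

\emph{Step 3: descent from order $k+1$ to order $k$.} Fix $i\in I$. Let $\varphi$ equal one on slot $i$ and decrease linearly to zero over a length $u\tau$ on each side. It vanishes on the other slots of $I$. In \eqref{decomp} we then have
\[
O=O^\perp+\delta\varphi\xi,\qquad \delta\asymp\big(u/(\mu d)\big)^{1/2},
\]
and $P_i$ depends only on $O^\perp$. With $O^\perp$ fixed, put $F(\xi)=P_iT_k(i)/\sigma(u)$. Since $\sigma(u)=(u/\mu)^{1/2}\sigma(ud)$, the derivative of $F$ in the direction $\zeta$ is
\begin{equation}\label{derivative}
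\nabla F(\xi)[\zeta]=\delta'\,\frac{P_iT_{k+1}(i)}{\sigma(ud)}[\zeta],
\qquad \delta'\asymp d^{-1/2}.
\end{equation}

We use the interpolation formula of M. Riesz \cite[Chapter X]{Zyg}. It provides angles $\vartheta_l$ and numbers $a_l$, $1\le l\le2K$, with $\sum_l|a_l|=K$, such that $h'(0)=\sum_la_lh(\vartheta_l)$ for every trigonometric polynomial $h$ of degree at most $K$. Apply it to the polynomial approximation of $\vartheta\mapsto F(\xi\cos\vartheta+\zeta\sin\vartheta)$. For regular $\xi$ and $\zeta$ this yields
\[
\nabla F(\xi)[\zeta]=\sum_{l=1}^{2K}a_lF(\xi\cos\vartheta_l+\zeta\sin\vartheta_l)+\mathcal E,
\]
where $|\mathcal E|_\F$ is negligible. By Lemma \ref{logdet}(iii),
\[
\Hs\Big(\frac{\nabla F(\xi)[\zeta]}{2K}\Big)
\le\sum_{l=1}^{2K}\Hs\big(F(\xi\cos\vartheta_l+\zeta\sin\vartheta_l)\big)+|\mathcal E|_\F^2 .
\]

Let $\zeta$ be an independent standard Gaussian vector. Then each argument of $F$ on the right has the law of $\xi$. The event $|\zeta|^2\ge d/2$ has probability at least $c$ and is independent of the direction $\zeta/|\zeta|$. By \eqref{derivative} and Lemma \ref{logdet}(iii) and (iv),
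\[
\frac1d\,\E\Hs\big(P_iT_{k+1}(i)/\sigma(ud)\big)
\lesssim\E\Hs\big(P_iT_k(i)/\sigma(u)\big)+\text{a negligible term}.
\]
Here irregular $\xi$ or $\zeta$ contribute negligibly, because $\Hs$ of the contraction with $\zeta/|\zeta|$ is polynomial. Sum over $i\in I$, and use \eqref{survive} and the lower bound in Lemma \ref{logdet}(i).
\end{proof}

\subsection{Proof of Proposition \ref{key}}

Proposition \ref{width} concerns $p$-th derivatives, whereas $\Lambda$ involves only first derivatives. The next lemma connects the two. If a polynomial map is small with probability $e^{-r}$, then its derivative in a random direction is also small, with a probability whose logarithm is not much lower.

\begin{lemma}\label{diff}
Let $Q$ be a polynomial map of degree at most $K$ from $\R^D$ to a Euclidean space. Let $\xi,\zeta$ be independent standard Gaussian vectors in $\R^D$, and let $\mathcal C$ be a closed symmetric convex set with $\P(\zeta\in\mathcal C)\ge1/2$. Let $\varepsilon>0$ and $B\ge1$, and let $E$ be a Borel set on which $|Q|\le\varepsilon$ and $|\nabla Q|\le B\varepsilon$. Then, for every integer $1\le r\le D$,
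\[
\P\Big(\xi\in E,\ \zeta\in\mathcal C,\ |\nabla Q(\xi)\zeta|\le C_0K(D/r)^{3/2}\varepsilon\Big)
\ge(C_0BD)^{-r}\big(\P(\xi\in E)-e^{-2r}\big),
\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof} See Appendix \ref{appdiff}. \end{proof}

\noindent\textbf{Proof of Proposition \ref{key}.}
Use \eqref{decomp} with the tent functions $\psi_1,\dots,\psi_N$. All $\delta_i$ equal one number $\delta\asymp(\mu d)^{-1/2}$. Put $D=Nd$ and $\xi=(\xi_i)\in\R^D$. Let $\mathcal C\subset\R^D$ consist of the vectors whose $N$ blocks are all regular. Regard $\Lambda=\Lambda(O)$ as a function of $\xi$. Since the slots are disjoint,
\begin{equation}\label{multilinear}
\nabla^{p-1}\Lambda[\zeta^1,\dots,\zeta^{p-1}]
=\frac{\delta^{p-1}}N\sum_{i=1}^NT_p(i)[\zeta_i^1,\dots,\zeta_i^{p-1}].
\end{equation}

Let $T=T_p(\{1,\dots,N\})/\sigma(1)$. Proposition \ref{width}, with $u=1$ and $j=2q$, gives $\E\Hs(T)\gtrsim Nd^p$. Also, $\Hs(T)\le CNd^p\log N$ always. Hence there is $\kappa_1$ such that
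\[
\mathcal G=\{\Hs(T)\ge\kappa_1Nd^p,\ \xi\in\mathcal C\}
\quad\text{satisfies}\quad\P(\mathcal G)\ge\kappa_1 .
\]
Let $n\le\kappa N$, where $\kappa$ will be chosen small, and fix a deterministic $P\in\mathcal P_n$. By Lemma \ref{logdet}(ii), $\Hs(PT)\ge\kappa_1Nd^p/2$ on $\mathcal G$. Let $\zeta^1,\dots,\zeta^{p-1}$ be further independent standard Gaussian vectors in $\R^D$.

\emph{Step 1: the derivative \eqref{multilinear} is rarely small.} We show that there is $\kappa_2$ such that, on $\mathcal G$,
\begin{equation}\label{step1}
\P\Big(\zeta^1,\dots,\zeta^{p-1}\in\mathcal C,\
\big|P\nabla^{p-1}\Lambda[\zeta^1,\dots,\zeta^{p-1}]\big|_\F\le2\kappa_2\varepsilon_*\ \Big|\ O\Big)
\le e^{-\kappa_2D}.
\end{equation}
Let $S^0=(\mathbf I+PTT^\T P)^{-1/2}PT$. Then $|S^0|\le1$. Since $\log(1+z)\le C(\log N)z/(1+z)$ for polynomial $z\ge0$, also $F_0:=|S^0|_\F^2\gtrsim Nd^p$.

Let $S^j$ be the matrix with blocks $S^j(i)=S^0(i)[\zeta_i^1,\dots,\zeta_i^j]$. If $\zeta^1,\dots,\zeta^j\in\mathcal C$, then $|S^j|^2\lesssim d^j$. Put
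\[
F_j=|S^j|_\F^2\quad(1\le j\le p-2),
\qquad
F_{p-1}=\Big|\sum_iS^{p-1}(i)\Big|_\F^2 .
\]
Given $\zeta^1,\dots,\zeta^{j-1}\in\mathcal C$, the variable $F_j$ is a positive semidefinite quadratic form in $\zeta^j$. Its trace is $F_{j-1}$, and its norm is at most $d^{p-j}|S^{j-1}|^2\lesssim d^{p-1}$.

By \cite[Lemma 1]{LM}, such a form with trace $F$ and norm at most $\Theta$ is smaller than $F/2$ with probability at most $e^{-F/(16\Theta)}$. Apply this for $j=1,\dots,p-1$. The event that all $\zeta^j$ lie in $\mathcal C$ and $F_{p-1}<2^{1-p}F_0$ then has probability at most $e^{-\kappa_2D}$, for a suitable $\kappa_2$. By \eqref{multilinear}, the norm in \eqref{step1} is at least $\delta^{p-1}N^{-1}\sigma(1)F_{p-1}^{1/2}$. Since
\[
\delta^{p-1}N^{-1}\sigma(1)(Nd^p)^{1/2}\asymp\varepsilon_*,
\]
\eqref{step1} follows after decreasing $\kappa_2$.

\emph{Step 2: $P\Lambda$ is rarely small.} Let $Q$ be the polynomial approximation of $\xi\mapsto P\Lambda$, with $O^\perp$ fixed. Define
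\[
r_0=\lceil\kappa_3D\rceil,\quad r_{j+1}=r_j\lceil(\log N)^2\rceil,
\qquad
\varepsilon_0=\kappa_4\varepsilon_*,\quad \varepsilon_{j+1}=C_0K\kappa_3^{-3/2}\varepsilon_j .
\]
Choose first $\kappa_3$ so that $r_{p-1}<\kappa_2D$, and then $\kappa_4$ so that $\varepsilon_{p-1}\le\kappa_2\varepsilon_*$. Let
\[
E_j=\mathcal G\cap\big\{\zeta^1,\dots,\zeta^j\in\mathcal C,\
|\nabla^jQ(\xi)[\zeta^1,\dots,\zeta^j]|_\F\le\varepsilon_j\big\}.
\]
For $j\le p-2$, condition on $O^\perp,\zeta^1,\dots,\zeta^j$ and apply Lemma \ref{diff} to the polynomial map $\xi\mapsto\nabla^jQ(\xi)[\zeta^1,\dots,\zeta^j]$. Its derivative on $E_j$ is polynomially bounded, and so is $1/\varepsilon_j$. Hence $B$ may be taken polynomial. Taking expectations gives
\[
\P(E_{j+1})\ge N^{-Cr_j}\big(\P(E_j)-e^{-2r_j}\big).
\]
If $\P(E_0)\ge e^{-r_0}$, it follows inductively that $\P(E_{p-1})\ge e^{-r_{p-1}}>e^{-\kappa_2D}$. This contradicts \eqref{step1}, since the approximation error is negligible. Therefore
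\begin{equation}\label{step2}
\P\big(\mathcal G\cap\{|P\Lambda|_\F\le\varepsilon_0/2\}\big)\le\P(E_0)\le e^{-\kappa_3Nd}.
\end{equation}

\emph{Step 3: all choices of points.} Since $|\Lambda|_\F$ is polynomial, we can choose $\eta$ in Lemma \ref{net} so that $\eta|\Lambda|_\F\le\varepsilon_0/4$ always. A union bound over the net in \eqref{step2} gives
\[
\P\big(\mathcal R_n(O)\ge\varepsilon_0/4\big)\ge\kappa_1-\exp(Cnd\log N-\kappa_3Nd).
\]
The numbers $\kappa_1,\dots,\kappa_4$ do not depend on $\kappa$. Taking $\kappa$ small enough completes the proof. \qed

\subsection{Proof of Theorem \ref{thmlower}}

Let $\kappa$ be as in Proposition \ref{key}. Let $\theta=(\log N)^{-C_2}$, with $C_2$ to be chosen large, and put
\[
V(x)=aZ(x/\ell),\qquad a=\frac{\theta\,\ell^s}{\sqrt d\log N}.
\]
On $\mathcal A$ we have $|\nabla^kV|\le\theta\ell^{s-k}$ for $1\le k\le q+1$. In particular $|\nabla V|\le\theta$ and $|\nabla^2V|\le\theta$, and
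\[
|\nabla^qV(x)-\nabla^qV(y)|\le\min\{2\theta\ell^\beta,\ \theta\ell^{\beta-1}|x-y|\}\le2\theta|x-y|^\beta .
\]
Thus $\|V\|\le2\theta$ and $U\in\mathcal U_s$ on $\mathcal A$.

Let $n=\lfloor\kappa N/C_1\rfloor$, and consider an algorithm with at most $n$ queries and output $\hat x$. We first prove that
\begin{equation}\label{bayes}
\E\big[|x_1-\hat x|^2\bigm|\mathcal A\big]^{1/2}\gtrsim\rho(N).
\end{equation}

\emph{Step 1: reduction to a linear functional.} Run also the algorithm of Proposition \ref{window} with parameter $n$, and call its output $(y_t)_{t\le1}$. If $C_1$ is large, the two algorithms together make at most $n'=\lfloor\kappa N\rfloor$ queries. Define
\[
\Delta=|x_1-\hat x|+\theta\int_0^1|x_t-y_t|\,dt,
\qquad
\bar\Delta=\E[\Delta^2\mid\mathcal A]^{1/2},
\]
\[
Y=\int_0^1e^{-\alpha(1-t)}\nabla V(y_t)\,dt=\frac a\ell\,\Lambda(y/\ell)^\T g .
\]
Since $x_1=o_1-\int_0^1e^{-\alpha(1-t)}\nabla V(x_t)\,dt$, on $\mathcal A$ we have
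\begin{equation}\label{linear}
|Y-(o_1-\hat x)|\le\Delta .
\end{equation}

Condition on $w$, the seeds and all answers. These determine $y$, $o_1$ and $\hat x$. Each answer is a linear observation of $g$ at a point determined by the earlier answers. Conditioning on the answers one at a time shows that $g$ is conditionally Gaussian, with a covariance $P\in\mathcal P_{n'}$. Therefore $Y$ is conditionally Gaussian, and the trace of its covariance is $v^2$, where $v=(a/\ell)|P\Lambda(y/\ell)|_\F$.

\emph{Step 2: a small error forces a small value of $\mathcal R_{n'}$.} Let $G$ be a Gaussian vector with any mean, whose covariance has eigenvalues $\lambda_j$ with sum $v^2>0$. Then
\[
\P(|G|<t)\le\sqrt e\,\E e^{-|G|^2/(2t^2)}\le\sqrt e\prod_j(1+\lambda_j/t^2)^{-1/2}\le\sqrt e\,t/v .
\]
Use this with $t=\kappa v/16$, together with \eqref{linear} and Markov's inequality. With probability at least $1-\kappa/4$, the event $\mathcal A$ occurs, $\Delta\le4\kappa^{-1/2}\bar\Delta$ and $v\le16\Delta/\kappa$.

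By Lemma \ref{freq}(a) and (b), $\nabla\Phi$ is $C\sqrt d\log N$-Lipschitz in Frobenius norm. Hence
\[
\frac a\ell\,\big|\Lambda(x/\ell)-\Lambda(y/\ell)\big|_\F
\le C\theta\ell^{s-2}\int_0^1|x_t-y_t|\,dt\le C\Delta .
\]
It follows that
\[
\P\Big(\frac a\ell\,\mathcal R_{n'}(x/\ell)\le C\kappa^{-3/2}\bar\Delta\Big)\ge1-\frac\kappa4 .
\]

\emph{Step 3: comparison with Proposition \ref{key}.} On $\mathcal A$ we have $|\nabla V|\le\theta$. By Girsanov's theorem and Pinsker's inequality, the laws of $x$ and $o$ on $[0,1]$ differ in total variation by at most $\theta+\P(\mathcal A^c)$. This is at most $\kappa/4$ if $C_2$ is large. So the event in the last display, with $O$ in place of $x/\ell$, has probability at least $1-\kappa/2$. It must then meet the event of Proposition \ref{key}. With \eqref{identity}, this gives
\[
\bar\Delta\ge c\,\kappa^{5/2}\,\frac a\ell\,\varepsilon_*=c\,\kappa^{5/2}\,\frac{\theta\rho(N)}{\log N}.
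\]
By Proposition \ref{window} and \eqref{regular}, the integral term in $\Delta$ contributes at most
\[
C\theta^2\rho(n)\le C\theta^2\kappa^{-s/2}\rho(N)
\]
to $\bar\Delta$. This is quadratic in $\theta$, and $\kappa$ does not depend on $\theta$. For $C_2$ large it is less than half of the lower bound. This proves \eqref{bayes}.

\emph{Step 4: all $n$ and $d$.} Given $n\ge1$, choose a sufficiently large $N\le Cn(\log(n+2))^C$ with $\lfloor\kappa N/C_1\rfloor\ge n$. If $d\le N$, the theorem follows from \eqref{bayes} and \eqref{regular}.

If $d>N$, take $J=\lfloor d/N\rfloor$ disjoint groups of $N$ coordinates. Let $V$ be the sum of $J$ independent random functions, one for each group, each distributed as above in dimension $N$ and conditioned on $\mathcal A$. The norm of a block diagonal tensor of order at least two is at most the largest norm of its blocks. Hence $U\in\mathcal U_s$.

An algorithm in dimension $d$ yields an algorithm for any one group, with the same number of queries, by simulating the other potentials and Brownian motions from its seed. In dimension $N$, the value of $\rho(N)$ is $N^{-1/2}$. Applying \eqref{bayes} to each group and summing gives
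\[
\E|x_1-\hat x|^2\gtrsim J/N\ge d/(2N^2).
\]
In dimension $d>N$ we have $\rho(N)=\sqrt d/N$, so \eqref{regular} again completes the proof. \qed

\appendix

\section{Proof of Lemma \ref{freq}}\label{appfreq}

Let $h_1,\dots,h_M$ be independent standard Gaussian vectors, and let $f_j$ be a nearest point of $N^{-1}\mathbb Z^d$ to $h_j$. Then $|f_j-h_j|\le\sqrt d/(2N)$. We show that each of (a), (b) and (c) holds with probability tending to one as $N\to\infty$, uniformly in $d$.

The first two bounds in (a) follow from Gaussian tail bounds and a union bound, since $M$ is polynomial. The last assertion of (a) follows from Chebyshev's inequality.

For (b), note that $\E(f_1\cdot v)^{2k}\le C$ for unit $v$, and that
\[
\E\Big|\frac1M\sum_jf_j^{\otimes2k}-\E f_1^{\otimes2k}\Big|_\F^2\le\frac{Cd^{2k}}M\le\frac CN .
\]

For (c), we have $|f_j\pm f_{j'}|^2\ge\frac12|h_j\pm h_{j'}|^2-d/N^2$. For $j\ne j'$ and $\lambda\le CN$ this gives
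\[
\E e^{-\lambda|f_j\pm f_{j'}|^2/d}\le C(1+2\lambda/d)^{-d/2}\le C(1+\lambda)^{-1},
\]
where we used $d\ge2$. The terms with $j=j'$ contribute at most $2/M$. Apply Markov's inequality, with a factor $(\log N)^2$, at the $O(\log N)$ dyadic values of $\lambda\ge1$. The other values follow by monotonicity.

Fix frequencies that satisfy (a)--(c). For $k\le q+1$, consider the Gaussian process $\nabla^kZ(y)[v_1,\dots,v_k]$, indexed by unit vectors $v_i$ and by $y$ in the period cube $[0,2\pi N]^d$. By (b) and H\"older's inequality, its variance is at most $C$, and its canonical metric is at most $C$ times the Euclidean metric. Dudley's entropy bound shows that the expected supremum is at most $C\sqrt{d\log N}$. Gaussian concentration then gives (d). Both tools can be found in \cite{BLM}.

\section{Proof of Lemma \ref{net}}\label{appnet}

We use Warren's bound \cite{Warren} in the form given in \cite{GJ}: $J\ge v$ real polynomials of degree at most $e_0$ in $v$ variables realize at most $(8e\,e_0J/v)^v$ sign patterns in $\{-,0,+\}^J$.

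Let $A$ be the matrix formed by the columns of all $\nabla^k\Phi(y_i)$, $k\le p$, $i\le n$. The corresponding projection is $\lim_{z\to\infty}(\mathbf I+z^2AA^\T)^{-1}$. Since $Nf_j\in\mathbb Z^d$, the entries of $A$ are polynomials of degree at most $N^C$ in the $2nd$ cosines and sines of the coordinates of the $y_i/N$. The entries of $(\mathbf I+z^2AA^\T)^{-1}$ are therefore rational functions of $v=2nd+1$ variables. They have degree at most $N^C$, positive denominators, and values in $[-1,1]$.

Compare each entry with every point of a grid in $[-1,1]$ of spacing at most $\eta/(2M)$. The outcomes are the signs of at most $N^C$ polynomials of degree at most $N^C$. There are at most $\exp(Cnd\log N)$ possible patterns. Two matrices with the same pattern differ by at most $\eta$ in spectral norm. The closures of these classes cover $\mathcal P_n$. Choose one element of $\mathcal P_n$ from each closure that meets it.

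\section{Proof of Lemma \ref{logdet}}\label{applogdet}

Note that $\Hs(T)=\Hs(T^\T)$, and that $\log\det$ is monotone on positive definite matrices. This proves the first part of (ii).

The upper bound in (i) is Fischer's determinant inequality. For the lower bound, put $S=[T_1,\dots,T_{i-1}]$. Since $(\mathbf I+SS^\T)^{-1}\succeq P_i$,
\[
\Hs([S,T_i])-\Hs(S)=\log\det\big(\mathbf I+T_i^\T(\mathbf I+SS^\T)^{-1}T_i\big)\ge\Hs(P_iT_i).
\]

Applied to rows, Fischer's inequality gives $\Hs(T)\le\Hs(PT)+\Hs((\mathbf I-P)T)$. The last matrix has rank at most $R$, which proves (ii).

The first part of (iii) follows from the concavity of $z\mapsto\log(1+z)$. For the second part, $\sum_ia_iT_i$ is the product of $[T_1,\dots,T_J]$ and a contraction, so (i) and (ii) apply.

Finally, (i) gives $\Hs(T)\le\sum_{b=1}^d\Hs(T[v_b])$ for every orthonormal basis $(v_b)$ of $\R^d$. Averaging over a uniformly random basis proves (iv).

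\section{Proof of Lemma \ref{diff}}\label{appdiff}

\emph{An area bound.} Let $h$ be a polynomial map of degree at most $K$ from $\R^r$ to a Euclidean space, and let $\mathrm{Jac}\,h=\det(\nabla h^\T\nabla h)^{1/2}$. We claim that
\begin{equation}\label{area}
\int_{\{|h|\le\varepsilon\}}\mathrm{Jac}\,h(z)\,dz\le(CK\varepsilon/\sqrt r)^r .
\end{equation}
Let $G$ be a standard Gaussian matrix with $r$ rows. By B\'ezout's theorem, each equation $Gh(z)=b$ has at most $K^r$ nondegenerate solutions. The area formula gives
\[
\int|\det(G\nabla h(z))|\,(2\pi\varepsilon^2)^{-r/2}e^{-|Gh(z)|^2/(2\varepsilon^2)}\,dz\le K^r .
\]
Take the expectation over $G$, and consider a point with $|h(z)|\le\varepsilon$. The exponential factor has mean at least $2^{-r/2}$. Used as a weight, it changes the covariance of each row of $G$ to $(\mathbf I+hh^\T/\varepsilon^2)^{-1}\succeq\frac12\mathbf I$. Hence
\[
\E\Big[|\det(G\nabla h)|\,e^{-|Gh|^2/(2\varepsilon^2)}\Big]\ge2^{-r}\,\mathrm{Jac}\,h\ \E|\det G_r|,
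\]
where $G_r$ is a standard Gaussian $r\times r$ matrix. The variable $|\det G_r|$ is distributed as a product of independent $\chi_1,\dots,\chi_r$ variables. So $\E|\det G_r|\ge(c\sqrt r)^r$, and \eqref{area} follows.

\emph{Few singular values are large.} Let $\varsigma_r(\xi)$ be the $r$-th largest singular value of $\nabla Q(\xi)$. For a set $I$ of $r$ coordinates, let $\mathrm{Jac}_I$ be the Jacobian of $Q$ in these coordinates. By the Cauchy--Binet formula, $\sum_I\mathrm{Jac}_I^2\ge\varsigma_r^{2r}$, and hence $\sum_I\mathrm{Jac}_I\ge\varsigma_r^r$. Apply \eqref{area} with the other coordinates fixed, and bound the Gaussian density in the coordinates $I$ by one. For every $t>0$,
\[
\P\big(|Q(\xi)|\le\varepsilon,\ \varsigma_r(\xi)>t\big)
\le t^{-r}\binom Dr\Big(\frac{CK\varepsilon}{\sqrt r}\Big)^r
\le\Big(\frac{CKD\varepsilon}{t\,r^{3/2}}\Big)^r .
\]
This is at most $e^{-2r}$ for $t=C'KD\varepsilon r^{-3/2}$, with $C'$ a large absolute constant.

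\emph{Conclusion.} Fix $\xi\in E$ with $\varsigma_r(\xi)\le t$, and expand $\zeta$ in the right singular vectors of $\nabla Q(\xi)$. With probability at least $\frac34(c/(B\sqrt r))^r$, the first $r$ coordinates are at most $1/(B\sqrt r)$ in absolute value and the remaining part has norm at most $2\sqrt D$. In that case
\[
|\nabla Q(\xi)\zeta|\le\varepsilon+2t\sqrt D\le C_0K(D/r)^{3/2}\varepsilon .
\]
The set of $\zeta$ that satisfy the last bound is symmetric and convex. The Gaussian correlation inequality \cite{Royen} states that closed symmetric convex sets are positively correlated under a centred Gaussian measure. So adding the condition $\zeta\in\mathcal C$ loses at most a factor $2$. Integration over $\xi$ completes the proof.

\end{document}
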